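# Asymptotic Optimality of Thompson Sampling Is Undecidable in Structured Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Thompson sampling in Gaussian bandits whose mean rewards are known to lie in a finite set of models. Without structure, its regret divided by $\log n$ converges to the optimal constant. With structure, pulling one arm gives evidence about the others, and the constant was known only in special cases. We show that no general formula exists. We first prove that the pull counts follow the solutions of a deterministic reflection problem, which gives the exact constant when the arms are weakly coupled. We then exhibit four arms and four models for which the normalized regret oscillates forever, almost surely and for every prior. Finally, we turn any two-counter machine into a structured bandit problem on which Thompson sampling, with any prior, is asymptotically optimal if and only if the machine does not halt. Its regret constant cannot be approximated by an algorithm within any fixed factor.

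## 1 Introduction

In a stochastic multi-armed bandit, a learner repeatedly pulls one of finitely many arms and observes a random reward. Its regret after $n$ rounds is the reward lost by not always pulling the best arm. Thompson sampling (TS; Thompson, 1933) is the oldest strategy for this problem. It draws a model from the current posterior and pulls the arm that is best in that model.

When the arms are unrelated, the long-run behavior of TS is known. It attains the lower bound of Lai and Robbins (1985) in standard parametric models (Kaufmann et al., 2012). With Gaussian rewards, its regret obeys a strong law of large numbers (Fan and Glynn, 2022), and its pull counts have been described precisely (Han, 2026).

Much of the appeal of TS is that a known *structure* can be encoded in the prior. Results for specific structures point in both directions. TS is not asymptotically optimal in linear bandits (Lattimore and Szepesvári, 2017). On the other hand, Wang (2026) proved that MINTS, a variant based on profile likelihoods, attains the optimal constant almost surely in unimodal bandits.

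For general structures, the best achievable constant is the value of a linear program (Agrawal et al., 1989; Graves and Lai, 1997; Combes et al., 2017). The corresponding question for TS has remained open: *what is its regret constant, and when is it the optimal one?* The general results we know of are upper bounds. Gopalan et al. (2014) bound the number of sub-optimal pulls, for finitely many models and observations, by maximizing over the orders in which arms can be eliminated. Wang (2026) shows that MINTS almost surely does no worse than the unstructured constant. That paper leaves open both the asymptotics of the expected regret under general constraints and a precise description of the pull counts.

We approach the question through an idea of Tirinzoni et al. (2020). Their elimination algorithm discards an arm using the pulls of *other* plausibly optimal arms. To analyze it, they follow the random set of active arms with a deterministic proxy, and show that arms are discarded neither too late nor too early. We establish the same two-sided control for TS. We then use the evidence that arms provide about each other to program its exploration. Our contributions are the following. **1)** In every finite structure, the rescaled pull counts of TS and MINTS approach a set of deterministic *exploration paths*. For weakly coupled arms the path is unique and gives the exact regret constant. **2)** In a structure with four arms, the pull counts cycle and no strong law holds. **3)** Our main result is that it is undecidable whether TS is asymptotically optimal on a given instance of a finite structure. Its constant cannot be approximated within any factor. **4)** The expected regret divided by $\log n$ can also fail to converge, with an arbitrarily large ratio between its upper and lower limits.

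## 2 Preliminaries

The arms are $0,1,\dots,K$. A *model* $\theta$ gives arm $i$ the reward distribution $\mathcal N(\mu_i(\theta),1)$ and has a unique best arm. A *structure* $\Theta$ is a finite set of models, and $\Theta_i^*$ is the set of its models with best arm $i$. The true model $\theta^*\in\Theta$ has best arm $0$ and gaps $\Delta_i:=\mu_0(\theta^*)-\mu_i(\theta^*)$.

We write $I_t$ for the arm pulled at time $t$, $\mathcal F_t$ for the history, and $T_i(t)$ for the number of pulls of arm $i$. The vector $T(t):=(T_1(t),\dots,T_K(t))$ omits the best arm. The pseudo-regret and the expected regret are
$$\hat R_n:=\sum_{i\ge1}\Delta_iT_i(n),\qquad R_n:=\mathbb E[\hat R_n].$$

One pull of arm $i$ gives expected evidence $D_i(\theta):=\frac12(\mu_i(\theta)-\mu_i(\theta^*))^2$ against $\theta$. For $i\ge1$, the *confusing* models are $\Lambda_i:=\{\theta\in\Theta_i^*:D_0(\theta)=0\}$. Each of them has $D_i(\theta)>0$. The evidence against arm $i$ provided by an allocation $v\in\mathbb R_+^K$ is
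$$\Psi_i(v):=\min_{\theta\in\Lambda_i}\sum_{j\ge1}v_jD_j(\theta),\qquad \min\emptyset:=\infty .$$
The Graves–Lai constant is
$$c^*:=\min\Big\{\sum_{i\ge1}\Delta_iv_i\;:\;v\in\mathbb R_+^K,\ \Psi_i(v)\ge1\ \text{ for all } i\ge1\Big\}.$$
Any strategy with subpolynomial regret on all of $\Theta$ satisfies $\liminf R_n/\log n\ge c^*$. A strategy is *asymptotically optimal at $\theta^*$* if $\limsup R_n/\log n\le c^*$.

**Thompson sampling.** Let $L_t(\theta)$ be the likelihood ratio of $\theta$ to $\theta^*$ after $t$ rounds. All priors have full support. TS with prior $\pi$ on $\Theta$ pulls arm $i$ with probability proportional to $\sum_{\theta\in\Theta_i^*}\pi(\theta)L_t(\theta)$. MINTS places its prior on the arms and uses the weights $\pi(i)\max_{\theta\in\Theta_i^*}L_t(\theta)$. The two coincide when each arm is best in exactly one model, as in both of our constructions.

More generally, we call a strategy *matching* if, for some $\kappa\ge1$ and all $i,t$,
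$$\frac{\omega_i(t)}{\kappa}\le\mathbb P(I_{t+1}=i\mid\mathcal F_t)\le\kappa\,\omega_i(t),\qquad \omega_i(t):=\frac{\max_{\theta\in\Theta_i^*}L_t(\theta)}{\max_{\theta\in\Theta}L_t(\theta)},\tag{1}$$
where $\max\emptyset:=0$. Both TS and MINTS are matching with $\kappa=1/\min\pi$.

We use the following condition only to pass from sample paths to expectations. It holds in both constructions.

**Assumption 1.** $D_i(\theta)>0$ for all $i\ge1$ and $\theta\in\Theta_i^*$.

## 3 Exploration Paths

TS has no explicit elimination rule, but it behaves as if it had one. Arm $i$ is not pulled at time $t$ if the evidence against it clearly exceeds $\log t$. Nor is it abandoned while that evidence is clearly below $\log t$. Since the threshold grows, discarded arms can return. The next definition expresses these two properties on the time scale $s=\log t$.

**Definition 1.** An *exploration path* is a continuous, coordinatewise nondecreasing $y:[0,\infty)\to\mathbb R_+^K$ with $y(0)=0$ such that, for every $i\ge1$:

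- $\Psi_i(y(s))\ge s$ for all $s$;
- $y_i$ is constant on every interval on which $\Psi_i(y(s))>s$.

When each $\Lambda_i$ is a singleton, this is the Skorokhod reflection problem in an orthant. The proofs for this section are in Appendix B.

**Theorem 1.** *For any finite structure and any matching strategy, the following holds almost surely. Every sequence of horizons $n\to\infty$ has a subsequence along which $s\mapsto T(\lfloor n^s\rfloor)/\log n$ converges, locally uniformly, to an exploration path. Under Assumption 1, the variables $T_i(n)/\log n$, for $i\ge1$ and $n\ge2$, are also uniformly integrable.*

If the path is unique, Theorem 1 identifies the regret constant. The contraction argument of Harrison and Reiman (1981) gives a sufficient condition. Let $\Lambda_i'$ contain the models of $\Lambda_i$ whose vector $D(\theta)$ is coordinatewise minimal. Define $B_{ij}:=\max_{\theta\in\Lambda_i'}D_j(\theta)/D_i(\theta)$ for $j\ne i$, and $B_{ii}:=0$.

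**Proposition 1.** *If the $K\times K$ matrix $B$ has spectral radius below one, the system*
$$v_i=\max_{\theta\in\Lambda_i'}\frac{\big[1-\sum_{j\ne i}v_jD_j(\theta)\big]_+}{D_i(\theta)},\qquad i=1,\dots,K,$$
*has a unique solution, and every matching strategy satisfies $T(n)/\log n\to v$ almost surely. Under Assumption 1, $R_n/\log n\to\sum_i\Delta_iv_i$.*

This covers product structures, where $B=0$. It also covers all structures in which the graph of positive entries of $B$ is acyclic.

### 3.1 Example

Consider the following structure, where the best arm of each model is in bold.

| | arm 0 | arm 1 | arm 2 | arm 3 |
|---|---|---|---|---|
| $\theta^*$ | **0.60** | 0.41 | 0.59 | 0.59 |
| $\theta^1$ | 0.60 | **0.61** | 0.19 | 0.49 |
| $\theta^2$ | 0.60 | 0.31 | **0.79** | 0.19 |
| $\theta^3$ | 0.60 | 0.01 | 0.49 | **0.79** |

With indices taken cyclically in $\{1,2,3\}$,
$$\Psi_i(v)=(v_{i-1}+4v_i+16v_{i+1})/200.\tag{2}$$
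Pulling arm $i$ quickly discards arm $i-1$ but says little about arm $i+1$, which therefore becomes plausible again. Its pulls then discard arm $i$, and the cycle continues.

**Theorem 2.** *Run TS with any prior on this structure. Almost surely, the set of limit points of $T(n)/\log n$ is the boundary of the triangle with vertices $\frac{50}{21}(16,1,4)$, $\frac{50}{21}(4,16,1)$ and $\frac{50}{21}(1,4,16)$. In particular,*
$$\liminf_{n\to\infty}\frac{\hat R_n}{\log n}=\frac{13}{14},\qquad \limsup_{n\to\infty}\frac{\hat R_n}{\log n}=\frac{103}{14}.$$

### 3.2 Discussion

Theorem 2 shows that the strong laws of Fan and Glynn (2022) and Wang (2026) do not extend to general structures. Under the uniform prior, no other deterministic normalization of the pull counts works either. Indeed, the three counts then have the same law, while the triangle's boundary has no point with equal coordinates.

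The deterministic spiral is classical. It appears in fictitious play (Shapley, 1964) and in reflection problems (Bernard and El Kharroubi, 1991). Cycles are also known for Bayesian learners whose prior excludes the truth (Nyarko, 1991). Here the model is well specified and the posterior converges to $\theta^*$. The cycle takes place in the vanishing posterior mass that drives exploration.

## 4 Undecidability

A two-counter machine is a finite program that increments, decrements and tests two nonnegative integer counters. Whether such a machine halts when started from zero counters is undecidable (Minsky, 1967). The following theorem is our main result.

**Theorem 3.** *There is an algorithm that maps a two-counter machine $\mathcal P$ and an integer $M\ge1$ to a finite structure $\Theta$, a model $\theta^*\in\Theta$ and its constant $c^*>0$. All means lie in $[0,1]$ and have the form $r\pm\sqrt{r'}$ with $r,r'$ rational. Moreover:*

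1. *If $\mathcal P$ does not halt, every matching strategy satisfies $R_n/\log n\to c^*$, and $\hat R_n/\log n\to c^*$ almost surely.*
2. *If $\mathcal P$ halts, every matching strategy satisfies $\limsup R_n/\log n>c^*$. For TS and MINTS with the uniform prior, $\limsup R_n/\log n\ge Mc^*$.*

Hence asymptotic optimality of TS at a given instance is undecidable, however the prior is chosen. Taking $M>C^2$ shows that no algorithm approximates $\limsup R_n/\log n$ within a factor $C$ under the uniform prior. In contrast, $c^*$ is the value of a finite linear program.

Simulations of machines are known for piecewise-constant flows (Asarin et al., 1995), the deterministic Skorokhod problem (Gamarnik and Katz, 2015) and replicator dynamics (Andrade et al., 2023). We follow the same general plan, but TS raises three difficulties.

- Its choices are noisy. We let the registers grow geometrically, so that relative errors are summable.
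- Early rewards can put the simulation in any state. We charge extra regret only in states from which a correct run begins.
- The simulation itself incurs regret. An additional arm makes this cost part of an optimal allocation.

### 4.1 Construction

**The program.** We give $\mathcal P$ a fresh start instruction that leaves the counters unchanged. We replace halting by a routine that clears both counters and jumps to the start. The run then revisits the start infinitely often, with zero counters, if $\mathcal P$ halts, and never otherwise. We may assume that each instruction adds some $(d_1,d_2)\in\{-1,0,1\}^2$ to the counters $(c_1,c_2)$ and then branches on whether a specified counter is zero.

**Registers.** There are four registers $x=(X_0,X_1,X_2,Y)$. Between instructions, the counters are encoded by $X_j=2^{c_j}X_0$ and $Y=0$. A *transfer* empties a source register and adds a multiple of its content to a target register.

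An instruction consists of six transfers. For $j=0,1,2$, it transfers $X_j$ to $Y$ with factor $2$, and then $Y$ to $X_j$ with factor $8\cdot2^{d_j}$, where $d_0:=0$. Thus each instruction multiplies $X_0$ by 16.

A *location* $q\in\mathcal Q$ is one transfer of one instruction, and $q_0$ is the first location of the start instruction. Location $q$ has a source $a(q)$, a target $b(q)$, a factor $m(q)\in\{2,4,8,16\}$, a test $\tau_q$ and two successors $q^+,q^-$.

For the last transfer of an instruction that tests $c_j$, we set $\tau_q:=2X_j-3X_0$. The successor $q^+$ corresponds to $c_j>0$ and $q^-$ to $c_j=0$. For the other transfers, $\tau_q:=0$ and both successors are the next transfer.

**Operations.** Each location also has a *priority* $p_q$. The *state* $(x,p)$ is an integer vector that starts at zero. It is changed by three kinds of operations:

- $\mathrm{raise}(q)$ adds $1$ to $p_q$;
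- $\mathrm{move}(q)$ subtracts $1$ from $x_{a(q)}$ and adds $m(q)$ to $x_{b(q)}$;
- $\mathrm{seed}$ adds $2$ to each of $X_0,X_1,X_2$ and $7$ to $p_{q_0}$.

Let $\mathrm{sum}(x)$ be the sum of the registers. The form $H_q(x):=\mathrm{sum}(x)+(m(q)-1)x_{a(q)}$ is invariant under $\mathrm{move}(q)$. We call a state *$\delta$-initial* if $X_0>0$ and
$$|X_1-X_0|,\ |X_2-X_0|,\ |Y|\le\delta X_0,\qquad |p_{q_0}-3.5X_0|\le10\delta X_0,\qquad p_q\le(3+10\delta)X_0\quad(q\neq q_0).$$

**Rules.** Let $F$ be the list of the linear forms $H_q-p_q$, $x_{a(q)}$ and $\tau_q$ for all $q$, together with the *checks*
$$X_0\pm200(X_j-X_0)\ \ (j=1,2),\qquad X_0\pm200Y,$$
$$10X_0\pm(200p_{q_0}-700X_0),\qquad 610X_0-200p_q\ \ (q\ne q_0).$$
For $X_0>0$, the checks are all nonnegative exactly when the state is $\frac1{200}$-initial.

A *rule* is a pair $\rho=(q,\sigma)\in\mathcal Q\times\{0,1\}^F$. It guesses the current location and the sign of each form. Its *score* is the linear form $p_q+\sum_{f\in F}\sigma_ff$. Its operation is

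- $\mathrm{raise}(q)$, if the bit of $H_q-p_q$ is 1;
- otherwise $\mathrm{move}(q)$, if the bit of $x_{a(q)}$ is 1;
- otherwise $\mathrm{raise}(q^+)$ or $\mathrm{raise}(q^-)$, according to whether the bit of $\tau_q$ is 1 or 0.

One further rule has score $0$ and operation $\mathrm{seed}$. We denote the set of all rules by $\mathcal R$. A rule $(q,\sigma)$ is *costly* if the bits of all checks are 1. All other rules, including the seed, are *cheap*.

**The structure.** Let $A(\rho,\rho')$ be the integer by which the operation of $\rho'$ changes the score of $\rho$. Set $\alpha:=\max|A|$ and
$$\Gamma(\rho,\rho'):=\frac14\sqrt{1-\frac{A(\rho,\rho')}{4\alpha}}\in(0.21,\,0.28).$$
The arms are $0$, one arm per rule, and an extra arm $\diamond$. For a rational $\beta\in(0,1/20]$, the models are as follows.

- In $\theta^*$, arm $0$ has mean $1/2$. Cheap arms have gap $\beta$, costly arms have gap $1/5$, and $\diamond$ has gap $4\beta$.
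- The model $\theta^\rho$ is obtained from $\theta^*$ by raising arm $\rho$ by $\Gamma(\rho,\rho)$ and lowering every other rule arm $\rho'$ by $\Gamma(\rho,\rho')$.
- The model $\theta^\diamond$ is obtained from $\theta^*$ by raising $\diamond$ by $1/4$ and lowering every cheap arm by $1/8$.

All means lie in $[0,1]$, each arm is best in exactly one model, and every model other than $\theta^*$ is confusing. With $\gamma:=1/(128\alpha)$,
$$D_{\rho'}(\theta^\rho)=\tfrac1{32}-\gamma A(\rho,\rho')\in\big[\tfrac3{128},\tfrac5{128}\big].\tag{3}$$
Thus the rule with the highest score is the one with the least evidence against it. When TS pulls a rule arm, it picks such a rule up to a sublinear error. Appendix C shows that this is enough to run the program.

### 4.2 Oscillation of the Expected Regret

Applying the construction to a long idle loop gives a counterpart of Theorem 2 in expectation.

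**Proposition 2.** *For every $M$, there are a finite structure, a true model and a prior for which TS satisfies*
$$\limsup_{n\to\infty}\frac{R_n}{\log n}\ge M\liminf_{n\to\infty}\frac{R_n}{\log n}>0.$$

## 5 Discussion

The regret constant of TS has a simple description when the arms are weakly coupled. In general it need not exist, and neither its upper limit nor its optimality can be determined by an algorithm. In particular, no computable refinement of the existing upper bounds can be tight within a fixed factor on all finite Gaussian structures.

These results limit what a general analysis can achieve, but they do not predict failures at practical horizons. The structure of Theorem 3 has many arms and exactly tuned means. The horizon needed to see the machine halt is at least doubly exponential in its running time. It remains open whether undecidability persists for convex structures, and how few arms it requires.

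## A Notation

| Symbol | Meaning |
|---|---|
| $D_i(\theta)$ | Evidence against $\theta$ per pull of arm $i$ |
| $\Psi_i(v)$ | Evidence against arm $i$ under allocation $v$ |
| $\kappa$ | Constant in the matching condition (1) |
| $\mathcal Q$, $\nu$ | Set of locations, and its size plus one |
| $\mathcal R$, $A$ | Set of rules and matrix of score increments |
| $N(n)$, $E(n)$ | Pulls of rule arms, and of costly arms, up to time $n$ |

## B Proofs of Section 3

We use Lévy's extension of the Borel–Cantelli lemmas (Williams, 1991, Theorem 12.15). For adapted events, almost surely, either the number of occurrences and the sum of the conditional probabilities are both finite, or both diverge and their ratio tends to one.

### B.1 Proof of Theorem 1

We first show that arms are discarded neither too early nor too late.

**Lemma 1.** *Almost surely, each arm $i\ge1$ with $\Lambda_i=\emptyset$ is pulled finitely often. Moreover, for every $\eta>0$ there is a finite random $C$ such that, for all other $i\ge1$ and all $t\ge1$,*
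$$\Psi_i(T(t))\ge(1-\eta)\log t-C,\tag{4}$$
$$I_t=i\implies\Psi_i(T(t))\le(1+\eta)\log t+C.\tag{5}$$

*Proof.* Let $W_i(m)$ be the sum of the first $m$ noise variables of arm $i$, and let $G_t(\theta):=\sum_{i\ge0}T_i(t)D_i(\theta)$. Then
$$\log L_t(\theta)=-G_t(\theta)+\sum_{i\ge0}(\mu_i(\theta)-\mu_i(\theta^*))W_i(T_i(t)).$$
Fix a rational $\epsilon\in(0,1/2)$. By the strong law, $|\log L_t(\theta)+G_t(\theta)|\le\epsilon G_t(\theta)+C$ for all $t$ and $\theta$, with $C$ almost surely finite. In particular, $1\le\max_\theta L_t(\theta)\le e^C$. Put $G_{i,t}:=\min_{\theta\in\Theta_i^*}G_t(\theta)$. By (1), for another finite $C'$,
$$e^{-(1+\epsilon)G_{i,t}-C'}\le\mathbb P(I_{t+1}=i\mid\mathcal F_t)\le e^{-(1-\epsilon)G_{i,t}+C'}.\tag{6}$$
Since $G_{0,t}=0$, Lévy's lemma shows that $T_0(t)$ grows linearly. So does $G_t(\theta)$ whenever $D_0(\theta)>0$.

Fix $i\ge1$. The events $\{I_{t+1}=i,\ G_{i,t}>(1+3\epsilon)\log t\}$ have summable conditional probabilities by (6), so only finitely many occur. Hence, at every late pull of $i$, we have $G_{i,t}\le(1+3\epsilon)\log t$, and this minimum is attained in $\Lambda_i$. This proves the first claim. It also proves (5), because one pull changes $\Psi_i$ by a bounded amount. Since $D_i>0$ on $\Lambda_i$, it follows that $T_i(n)=O(\log n)$.

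Finally,
$$n\,e^{-(1+\epsilon)\Psi_i(T(n))-C'}\overset{(a)}{\le}\sum_{t=0}^{n-1}\mathbb P(I_{t+1}=i\mid\mathcal F_t)\overset{(b)}{=}O(\log n),$$
where (a) uses (6) and $G_{i,t}\le\Psi_i(T(n))$, and (b) uses Lévy's lemma. Taking logarithms, with $\epsilon$ small enough, gives (4). ∎

*Proof of Theorem 1.* Suppose that $\Lambda_i\neq\emptyset$ and that $i$ is pulled in $(t,t']$. Let $\theta\in\Lambda_i$ attain $\Psi_i$ at the last such pull. Subtracting (4) from (5),
$$D_i(\theta)\big(T_i(t')-T_i(t)\big)\le\log(t'/t)+2\eta\log t'+2C.$$
The nondecreasing functions $s\mapsto T(\lfloor n^s\rfloor)/\log n$ are thus locally bounded, and Helly's theorem gives a pointwise convergent subsequence. Since $\eta$ is arbitrary, the display shows that the limit $y$ is Lipschitz, and clearly $y(0)=0$. Monotonicity makes the convergence locally uniform.

Inequality (4) gives $\Psi_i(y(s))\ge s$. If this inequality is strict on a compact interval, then (5) excludes pulls of $i$ in the corresponding window for large $n$, so $y_i$ is constant there. Hence $y$ is an exploration path.

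Now let Assumption 1 hold. For each $\theta$, the process $\sqrt{L_t(\theta)}\,e^{G_t(\theta)/4}$ is a martingale with mean one. Also, $\omega_i(t)\le\sqrt{\omega_i(t)}\le\sum_{\theta\in\Theta_i^*}\sqrt{L_t(\theta)}$. With $m:=\lceil4\log n/\min_{\theta\in\Theta_i^*}D_i(\theta)\rceil$,
$$\mathbb E[(T_i(n)-m)_+]\le\kappa\sum_{t<n}\sum_{\theta\in\Theta_i^*}\mathbb E\big[\sqrt{L_t(\theta)}\,\mathbb 1\{T_i(t)\ge m\}\big]\le\kappa|\Theta|.$$
So $T_i(n)/\log n$ is a bounded variable plus one that tends to zero in $L^1$. It is therefore uniformly integrable. ∎

We shall use the following property twice.

**Lemma 2.** *Let $\mathcal I$ be a nonempty set of sub-optimal arms such that each $\Psi_i$, $i\in\mathcal I$, is finite and depends only on the coordinates in $\mathcal I$. Then every exploration path satisfies $\min_{i\in\mathcal I}\Psi_i(y(s))=s$ for all $s$.*

*Proof.* Suppose the minimum exceeds $s$, and let $s_0<s$ be the last time of equality. The coordinates in $\mathcal I$ are constant on $[s_0,s]$, so the minimum at $s$ equals $s_0$. This is a contradiction. ∎

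### B.2 Proof of Proposition 1

Let $\Phi_i(s,v)$ be the right-hand side of the system with $1$ replaced by $s$. Coordinatewise,
$$|\Phi(s,v)-\Phi(s,v')|\le B|v-v'|.$$
Since $B^m\to0$, some iterate of $\Phi(1,\cdot)$ is a contraction, so the system has a unique solution $v$. It satisfies $\Psi_i(v)\ge1$, with equality when $v_i>0$. Thus $s\mapsto sv$ is an exploration path.

For any exploration path $y$, we claim that $y_i(s)=\max_{r\le s}\Phi_i(r,y(r))$. The inequality $\geq$ follows from $\Psi_i(y(r))\ge r$ and monotonicity. Conversely, whenever $y_i(r)$ exceeds this maximum for some $r\le s$, we have $\Psi_i(y(r))>r$, so $y_i$ is locally constant at $r$. A continuous function that starts at zero therefore cannot exceed the maximum.

For two paths, the vector $\zeta$ with $\zeta_i:=\max_{s\le1}|y_i(s)-y_i'(s)|$ thus satisfies $\zeta\le B\zeta$, so $\zeta=0$. Every path has $y(1)=v$, and Theorem 1 concludes the proof. ∎

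### B.3 Proof of Theorem 2

The symmetric path $y_1=y_2=y_3$ satisfies Definition 1. We first show that TS stays away from it, and then determine the remaining paths.

**1) Escape from the symmetric path.** By Lemma 1, there are infinitely many sub-optimal pulls. Let $S_i(k):=\log(\pi(\theta^i)L(\theta^i))$ after $k$ of them, and
$$V_k:=\log\sum_{i=1}^3e^{S_i(k)}-\frac13\sum_{i=1}^3S_i(k).$$
Pulls of arm $0$ leave $S$ unchanged. The next sub-optimal arm is $j$ with probability $w_j\propto e^{S_j(k)}$. It changes $S_i$ by $U_i=(\mu_j(\theta^i)-\mu_j(\theta^*))\xi-D_j(\theta^i)$, with $\xi\sim\mathcal N(0,1)$. The conditional mean of $V_{k+1}-V_k$ is therefore
$$\varphi(w):=\mathbb E\Big[\log\sum_iw_ie^{U_i}-\frac13\sum_iU_i\Big]\overset{(a)}{\ge}\frac7{200}-\sum_{i,j}w_iw_jD_j(\theta^i)\overset{(b)}{=}\frac{9\|w\|_2^2-3}{400},$$
where (a) is Jensen's inequality and (b) follows from (2).

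The right-hand side is positive unless $w$ is uniform. In that case (a) is strict, since the $U_i$ are not almost surely equal. As $\varphi$ is continuous on the simplex, $\varphi\ge c$ for some $c>0$. The increments of $V$ have bounded conditional second moments, so the martingale strong law gives $\liminf V_k/k\ge c$.

Now $V_k\le\log3+\max_iS_i(k)-\min_iS_i(k)$ and $S_i(k)=-\Psi_i(T)+o(k)$. Hence, almost surely, every limit path in Theorem 1 satisfies
$$\max_i\Psi_i(y(s))-\min_i\Psi_i(y(s))\ge c\sum_iy_i(s)>0\qquad(s>0).\tag{7}$$

**2) The remaining paths.** Let $\zeta_i(s):=\Psi_i(y(s))-s$. By Lemma 2 and (7), either one or two of the $\zeta_i$ vanish at each $s>0$.

Suppose $\zeta_i(s)=\zeta_{i+1}(s)=0$. Near $s$, the coordinate $y_{i-1}$ is constant, so $200(\zeta_i-\zeta_{i+1})$ equals $3y_i+12y_{i+1}$ plus a constant. This is strictly increasing by Lemma 2. Thus only $\zeta_i$ vanishes just before $s$, and only $\zeta_{i+1}$ just after. These switching times form a closed discrete subset of $(0,\infty)$ and divide it into phases.

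In a phase where only $\zeta_i$ vanishes, (2) gives
$$y_i'=50,\qquad\zeta_{i+1}'=-3/4,\qquad\zeta_{i-1}'=3.$$
Since $\zeta_{i+1}\ge0$ and $\zeta_{i+1}(0)=0$, such a phase can neither last forever nor begin at $0$. A phase of length $\ell$ raises $\zeta_{i-1}=\zeta_{i+2}$ from $0$ to $3\ell$, so the next phase has length $4\ell$.

Summing over past phases, at the end of a phase of arm $i$ we have $y_i:y_{i-1}:y_{i-2}=16:4:1$ and $\sum_jy_j=50s$. During the next phase, $y(s)/s$ traverses the edge to the next vertex.

Every limit point of $T(n)/\log n$ equals $y(1)$ for some limit path. Conversely, for any limit path, each $y(s)/s$ is a limit point. This proves the first claim. Evaluating $\Delta=(0.19,0.01,0.01)$ at the vertices gives the two limits. ∎

## C Proofs of Section 4

Throughout, we run a matching strategy on the structure of Section 4.1.

### C.1 From the Bandit to the Rules

We first show that only costly pulls contribute to the regret beyond $c^*\log n$.

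**Lemma 3.** *We have $c^*=128\beta$. Almost surely, $25\log n\le N(n)\le43\log n$ for large $n$, and $\hat R_n=c^*\log n+E(n)/5+o(\log n)$.*

*Proof.* The evidence $D_i(\theta^\diamond)$ is $1/128$ for cheap arms, $4/128$ for $\diamond$ and $0$ for costly arms. Hence, for every allocation $v$,
$$\sum_i\Delta_iv_i=128\beta\,\Psi_\diamond(v)+\frac15\sum_{\rho\text{ costly}}v_\rho.\tag{8}$$
This gives $c^*\ge128\beta$. Equality is attained by $v_{\rm seed}=128/3$ and $v_\diamond=64/3$, which is feasible by (3).

Let $y$ be an exploration path. By Lemma 2 applied to the rule arms, and by (3), the total $\sum_\rho y_\rho$ grows at a rate between $128/5$ and $128/3$. So the rule arms raise $\Psi_\diamond$ at rate at most $1/3$. The function $\Psi_\diamond(y(s))-s$ therefore decreases wherever it is positive, and it must vanish identically. The claims follow from (8) and Theorem 1. ∎

We call the $k$-th pull of a rule arm *step $k$*. We denote its rule by $\rho_k$ and its noise by $\xi_k$. The state after step $k$ results from applying the operations of $\rho_1,\dots,\rho_k$ to the zero state. The score of $\rho$ in this state is $S_\rho(k)=\sum_{l\le k}A(\rho,\rho_l)$. Between steps $k$ and $k+1$, (3) gives
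$$\log L(\theta^\rho)=-\frac k{32}+\gamma S_\rho(k)+Z_\rho(k),\qquad Z_\rho(k):=\sum_{l\le k}\big(\mu_{\rho_l}(\theta^\rho)-\mu_{\rho_l}(\theta^*)\big)\xi_l.\tag{9}$$
Step $k+1$ is *greedy* if $S_{\rho_{k+1}}(k)\ge\max_\rho S_\rho(k)-k^{3/5}$.

**Lemma 4.** *Almost surely, all but finitely many steps are greedy. Moreover, from $\mathcal P$, $\kappa$ and $\epsilon>0$ one can compute $k_1$ such that the following holds for all $k_0\ge k_1$. Given any history up to step $k_0$ with $\max_\rho|Z_\rho(k_0)|\le1$, all later steps are greedy with probability at least $1-\epsilon$.*

*Proof.* Let $b_k:=\gamma k^{3/5}/4$ and suppose $\max_\rho|Z_\rho(k)|\le b_k$. By (9), a non-greedy rule has likelihood at most $e^{-2b_k}$ times that of a rule with maximal score. These likelihoods stay fixed until the next step. By (1), that step is non-greedy with probability at most $|\mathcal R|\kappa^2e^{-2b_k}$.

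The increments of $Z_\rho$ are conditionally centered Gaussians of variance at most one. Hence, once $b_k\ge1$, step $k+1$ is non-greedy with probability at most
$$|\mathcal R|\Big(2e^{-(b_k-1)^2/(2k)}+\kappa^2e^{-2b_k}\Big).$$
This holds unconditionally, and also for $k\ge k_0$ under the stated conditioning. The series converges at a computable rate, which proves both claims. ∎

### C.2 Correctness of the Simulation

Priorities are nonnegative, so the maximal score is $\max_qp_q+\sum_{f\in F}[f]_+$. If a rule $(q,\sigma)$ has score within $e$ of this maximum, then
$$p_q\ge\max_{q'}p_{q'}-e,\qquad\sigma_f=1\Rightarrow f\ge-e,\qquad\sigma_f=0\Rightarrow f\le e.\tag{10}$$
The seed is within $e$ of the maximum only if $\max_qp_q\le e$. Also, every operation raises the sum of all coordinates by at least one. After step $k$ we therefore have
$$k\le\mathrm{sum}(x)+\sum_qp_q.\tag{11}$$

Consider the exact run of the program from the registers $(u,u,u,0)$. Let $q_0,q_1,\dots$ be its locations, let $z^h$ be its registers before transfer $q_h$, and put $g_h:=16^{\lfloor h/6\rfloor}u$. In $z^h$, the target of $q_h$ is zero and the other three registers are at least $g_h$. A counter grows by at most one per instruction, so $\mathrm{sum}(z^{h+1})\le96\cdot32^{\lfloor h/6\rfloor}u$.

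**Lemma 5.** *Let $\nu:=|\mathcal Q|+1$. One can compute $u_0$ such that the following holds. Suppose that after some step the state is $\delta$-initial, with $0\le\delta\le1/100$ and $X_0=u\ge u_0$, and that all later steps are greedy. Then the later steps split into consecutive finite phases $h=0,1,\dots$ such that:*

1. *every rule in phase $h$ has location $q_h$ or $q_{h+1}$, and the first one has location $q_h$;*
2. *phase $h$ has at least $g_h/2$ steps and ends by step $2\nu\,\mathrm{sum}(z^{h+1})$;*
3. *if $\delta=0$, $h>0$ and $q_h=q_0$, then phase $h$ has at least $g_h/30$ costly steps.*

*Proof.* Let $e_h:=\lceil200\nu u^{3/5}\rceil\,8^{\lfloor h/6\rfloor}$, and choose $u_0$ so that $e_0\le10^{-5}u$ for all $u\ge u_0$. Then
$$e_h\le10^{-5}\,2^{-\lfloor h/6\rfloor}g_h,\qquad e_h\le e_{h+1}\le8e_h.$$
Put $r_0:=\delta u+e_0$ and $r_h:=e_h$ for $h\ge1$. Define $\eta_0:=\delta$ and $\eta_{h+1}:=\eta_h+(r_h+e_h)/g_h$. Summing, $\eta_h\le2\delta+10^{-3}\le0.021$ for all $h$.

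We prove by induction that phase $h$ starts in a state with the following properties, where $q:=q_h$.

- **(I1)** $|x_{b(q)}|\le r_h$, and the other three registers are within relative error $\eta_h$ of $z^h$.
- **(I2)** $p_q\le H_q(x)$, and $p_q$ exceeds every other priority by more than $e_h$.

For $h=0$, both follow from the definition of a $\delta$-initial state.

Assume they hold for $h$. Write $q':=q_{h+1}$, $a:=a(q)$, $b:=b(q)$, $m:=m(q)$ and $H:=H_q(x)$. Note that $q'\ne q$. We end the phase when $p_{q'}$ reaches $H+3e_{h+1}$. We claim that, throughout the phase:

- only $\mathrm{raise}(q)$, $\mathrm{move}(q)$ and $\mathrm{raise}(q')$ occur;
- $p_q\le H+e_h$ and $x_a\ge-e_h$;
- from the first $\mathrm{raise}(q')$ onward, $x_a\le e_h$.

Suppose the claim holds up to step $k$. Then $H_q(x)=H$ is unchanged, and we have two consequences.

**1) The score error is small.** Each priority is at most $H+24e_h$, and so is $\mathrm{sum}(x)=H-(m-1)x_a$. By (I1), $H\le(1+\eta_h)\mathrm{sum}(z^{h+1})+r_h$. Hence (11) gives
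$$k\le2\nu\,\mathrm{sum}(z^{h+1})\le192\,\nu\,32^{\lfloor h/6\rfloor}u.\tag{12}$$
Since $32^{3/5}=8$, we get $k^{3/5}\le e_h-1$. So (10) applies to step $k+1$ with $e=e_h-1$.

**2) A finished transfer is accurate.** Suppose $|x_a|\le e_h$. The quantity $x_b+mx_a$ is conserved, so
$$|x_b-mz_a^h|\le r_h+m\eta_hz_a^h+me_h\le\eta_{h+1}\,mz_a^h.$$
The target of $q'$ is $a$, so (I1) holds for $h+1$.

If $q$ ends an instruction, let $\bar X_0$ be the value of $X_0$ in $z^{h+1}$. When the tested counter is zero, $\tau_q(x)\le(-1+5\eta_{h+1})\bar X_0<-e_h$. Otherwise, $\tau_q(x)\ge(1-7\eta_{h+1})\bar X_0>e_h$. Furthermore, for every $q$,
$$H_{q'}(x)-p_{q'}\ge(H-15e_h+g_h/2)-(H+24e_h)>e_h.\tag{13}$$

We can now check the claim at step $k+1$. By (I2) and (10), the rule is not the seed. Its location is $q$, or possibly $q'$ if $\mathrm{raise}(q')$ has already occurred. There are four cases.

- The location is $q$ and the operation is $\mathrm{raise}(q)$. Then $p_q\le H+e_h-1$ before the step.
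- The location is $q$ and the operation is $\mathrm{move}(q)$. Then $x_a\ge-e_h+1$ before the step.
- The location is $q$ and a successor is raised. Then $x_a\le e_h$, so 2) and (10) show that this successor is $q'$.
- The location is $q'$. Then $|x_a|\le e_h$, so (13) and (10) force $\mathrm{raise}(q')$.

This proves the claim.

**3) End of the phase.** Each step changes one of the bounded monotone integers $p_q$, $x_a$, $p_{q'}$, so the phase is finite. It contains a $\mathrm{raise}(q')$, so (I1) holds for $h+1$ at its end. At that time $p_{q'}=H+3e_{h+1}$ and all other priorities are at most $H+e_h$. Together with (13), this gives (I2).

The induction is complete, and item 1 follows. Item 2 follows from (12) and from the fact that $x_a$ falls from at least $0.97g_h$ to at most $e_h$.

**4) Returns to the start.** Let $\delta=0$, $h>0$ and $q_h=q_0$, and write $g:=g_h$. Then $z^h=(g,g,g,0)$. The phase starts with $|X_j-g|\le10^{-3}g$ for $j=0,1,2$, with $|Y|\le e_h$, and with $H\ge3.99g$. By 3) applied to the previous phase, all priorities are at most $3.01g$.

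While $p_{q_0}\le3.6g$, (10) allows only $\mathrm{raise}(q_0)$. So at least $X_0/25-1\ge g/30$ steps are taken from states with $|p_{q_0}-3.5X_0|\le X_0/50$. In these states every check is at least $g/2>e_h$. By (10), these steps are costly. ∎

The next lemma shows that a late costly step certifies a valid start, whatever happened before it.

**Lemma 6.** *For all large $k$, if step $k+1$ is greedy and costly, then the state after step $k$ is $\frac1{100}$-initial with $X_0\ge u_0$.*

*Proof.* Let $e:=k^{3/5}$. By (10), every check is at least $-e$. This gives $X_0\ge-e$ and bounds every coordinate of the state from above by $4|X_0|+e$. By (11), $k\le(\nu+3)(4|X_0|+e)$. For large $k$, it follows that $X_0\ge\max\{e,u_0\}$. The checks are then at least $-X_0$, which implies the inequalities defining a $\frac1{100}$-initial state. ∎

### C.3 Proof of Theorem 3

**1) The machine does not halt.** By Lemma 4, almost surely all late steps are greedy. Suppose infinitely many steps are costly. By Lemma 6, Lemma 5 applies just before each late costly step. In particular, each such step has location $q_0$.

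Fix one of them. The exact run never revisits $q_0$, so by item 1 no rule with location $q_0$ is played after the ensuing phase 0. This is a contradiction.

Hence $E(n)$ is almost surely bounded, and Lemma 3 gives $\hat R_n/\log n\to c^*$. The uniform integrability in Theorem 1 gives $R_n/\log n\to c^*$.

**2) The machine halts.** Take $k_1$ from Lemma 4 with $\epsilon=1/2$, and an integer $k_0\ge\max\{k_1,u_0\}$. Let $\mathcal G$ be the event that the first $k_0$ steps are seeds with $|\xi_l|\le1/k_0$ and that all later steps are greedy.

Along such a prefix, $|\log L(\theta^\rho)|\le k_0$ and $|Z_\rho|\le1$ for all $\rho$. By (1), the next step is a seed with probability at least $e^{-2k_0}/(\kappa^2|\mathcal R|)$. Also, $\mathbb P(|\xi_l|\le1/k_0)\ge1/(3k_0)$. By Lemma 4,
$$\mathbb P(\mathcal G)\ge\bar p:=\frac12\Big(\frac{e^{-2k_0}}{3k_0\kappa^2|\mathcal R|}\Big)^{k_0}>0.$$

On $\mathcal G$, the state after step $k_0$ is $0$-initial with $u=2k_0$. The exact run has $q_h=q_0$ for infinitely many $h$, and for these $\mathrm{sum}(z^{h+1})=4g_h$. By Lemma 5, at least $g_h/30$ of the first $8\nu g_h$ steps are costly.

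Consider the deterministic horizons $n_h:=\lceil\exp(8\nu g_h/25)\rceil$ for these values of $h$. Lemma 3 gives $N(n_h)\ge8\nu g_h$ eventually. Thus $\liminf_hE(n_h)/\log n_h\ge1/(10\nu)$ on $\mathcal G$. By Lemma 3 and Fatou's lemma,
$$\limsup_{n\to\infty}\frac{R_n}{\log n}\ge c^*+\frac{\mathbb P(\mathcal G)}{50\nu}>c^*.\tag{14}$$

For the uniform prior we can take $\kappa=|\mathcal R|+2$. Then $\bar p$ is computable from $\mathcal P$ and does not depend on $\beta$. The algorithm picks a rational $\beta\in(0,1/20]$ with $128\beta M\le\bar p/(50\nu)$, and (14) gives $\limsup R_n/\log n\ge Mc^*$. ∎

### C.4 Proof of Proposition 2

Apply the construction to a cycle of $\ell\ge2$ instructions that leave the counters at zero, so that $\nu=6\ell+1$. Fix $\epsilon\in(0,1/2)$, and take an integer $k_0\ge\max\{k_1,u_0\}$ with $k_1$ computed for $\kappa=1$. Choose a prior whose restriction to the rule models is proportional to $\exp(\gamma k_0A(\rho,\mathrm{seed}))$.

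Prefix the steps of TS with $k_0$ fictitious, noiseless seeds. By (9), each later rule is then drawn with probability proportional to $\exp(\gamma S_\rho(k)+Z_\rho(k))$, where $Z_\rho(k_0)=0$. The proof of Lemma 4 applies with $\kappa=1$. So the event $\mathcal G$ that all actual steps are greedy has probability at least $1-\epsilon$. The argument for (14) gives
$$\limsup_{n\to\infty} R_n/\log n\ge1/(100\nu).$$

Now let $h$ be a large multiple of $6\ell$, and consider the cycle of the program that begins with phase $h$. On $\mathcal G$, late costly steps have location $q_0$ by Lemmas 5 and 6. They therefore occur only in the first and last phases of the cycle. By Lemma 5, the first phase ends by step $8\nu g_h$, and the last begins after step $16^{\ell-1}g_h/2$.

By Lemma 3, at the horizon $n_h':=\lfloor\exp(16^{\ell-1}g_h/100)\rfloor$ the last phase has not yet begun, provided $h$ is large. Hence $E(n_h')\le8\nu g_h$ on $\mathcal G$. Outside $\mathcal G$ we use $E(n)\le N(n)$. Lemma 3 and uniform integrability give
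$$0<128\beta\le\liminf_{n\to\infty}\frac{R_n}{\log n}\le128\beta+\frac{800\,\nu\,16^{1-\ell}+43\epsilon}{5}.$$
Taking $\ell$ large, and then $\epsilon$ and $\beta$ small, makes the right-hand side at most $1/(100\nu M)$. ∎
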